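# Learning on K-means Partitions: A √(k/n) Bound and Stone's Theorem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustered support vector machine (CSVM) runs K-means on $n$ training inputs in $\mathbb R^d$ and reuses the same examples to fit a linear classifier in each of the $k$ cells. We determine the statistical price of this reuse in every fixed dimension. For every distribution, the generalization gap of cellwise linear classifiers is $O(\sqrt{kd\ln(2d)/n})$. This holds when the centers are optimal for K-means, and also when they come from a polynomial-time local search that we describe. The bound has no logarithm of $k$ or $n$, and it is optimal up to a factor $\sqrt{\ln 2d}$. For $d\ge4$, no such bound holds over all Voronoi partitions. Our proof shows that, on every data set, these centers leave few examples near cell boundaries. As a consequence, for inputs with a finite second moment, CSVM and the K-means majority rule are strongly consistent under Stone's conditions $k\to\infty$ and $k/n\to0$. For the majority rule both conditions are necessary. For inputs in a cube and smoothness $\beta<d+2$, cellwise polynomial error minimization attains the minimax rate with no assumption on the input density.

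## 1 Introduction

A common way to obtain a cheap nonlinear classifier is to cluster the inputs and fit a simple model in each cluster. CSVM, proposed by Gu and Han [1], is a representative example. It runs K-means once and then trains local linear SVMs that are regularized toward a shared weight vector. The partition depends on the training sample, so any analysis has to pay for it. The bound in [1] pays a term of order $k\sqrt{\ln n/n}$, and the nonparametric setting is left there as future work. The classical consistency theorem for K-means partitions [2] similarly asks for $k^2\ln n/n\to0$ in general dimension, and for bounded inputs.

A partition fixed in advance behaves much better. Its price is $\sqrt{k/n}$, so an average number of examples per cell that tends to infinity is enough. Stone's theorem [3] gives the nearest neighbor rule a guarantee of the same kind. It is therefore natural to ask whether a partition learned by K-means is as good as a fixed one.

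In this paper we show that it is, up to a constant depending on $d$. The reason is a property of K-means that general Voronoi partitions lack. Define the *silhouette* of a point as one minus the ratio of its distances to the nearest and second nearest centers. We prove a generalization bound, valid for arbitrary centers, in terms of the silhouettes of the training inputs. We then prove that, for optimal or suitably locally optimal centers, at most a fraction $200d^2\sqrt\tau$ of the inputs have silhouette at most $\tau$. This holds for every data set and every $k$. Together the two results give the optimal dependence on $k$ and $n$. A separate argument covers Hartigan's algorithm, at the cost of a factor $\sqrt{\ln(en/k)}$.

These bounds lead to a nonparametric theory of clustered classifiers. It includes an analogue of Stone's theorem under a second moment condition, minimax rates on the cube for smoothness below $d+2$, and a data-driven choice of $k$ that is consistent for every distribution.

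Section 2 discusses earlier work. Section 3 gives the model and the generalization bounds, and Section 4 studies the number of clusters. Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

One line of work treats the partition as an arbitrary member of a family and bounds the complexity of the family. Lugosi and Nobel [2] obtain consistency of the K-means majority rule in this way; see also [4, Chapter 21], and [5] for regression. The analyses of piecewise predictors in [1, 6] also take a supremum over partitions. Counting sign patterns of polynomials improves this approach to order $\sqrt{kd\ln k/n}$. The lower bound of Csikós, Mustafa and Kupavskii [7] shows that it can go no further when $d\ge4$.

A second line uses margins. Crammer et al. [8] bound the error of prototype classifiers by an additive margin relative to the radius of the data. Ratios of distances appear in learning vector quantization [9], and our silhouette is the center-based variant of Rousseeuw's index [10]. Levrard [11] assumes a margin condition to obtain fast rates for the K-means cost. Our margin is invariant under scaling, and it is derived from the clustering objective. Telgarsky and Vattani [12] observed that the local optima of Hartigan's method leave gaps around cell boundaries. Theorem 6 starts from that observation.

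A third line studies optimal quantizers by deleting one center and inserting another [13, 14]. The same move underlies local search for K-means [15]. We borrow this device, and the exponent $d+2$ in Theorem 8 is the distortion mismatch exponent of Graf, Luschgy and Pagès [14]. Finally, Blanchard, Jaffe and Zhivotovskiy [16] show that K-means itself can be inconsistent without a second moment.

## 3 Clustered Classifiers on K-means Partitions

We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $B(x,r)$ for a closed ball. The examples $(x_i,y_i)$, $i\le n$, are independent with law $P$ on $\mathbb R^d\times\mathbb R$, and $P_n$ is their empirical law. The symbol $\kappa$ denotes an absolute constant and $\kappa_d$ a constant depending only on $d$. Both may change between occurrences. We make the usual measurability assumptions.

### 3.1 The Model

Let $\mathcal C=\{c_1,\dots,c_k\}$ be a set of $k\ge2$ distinct centers. Let $A_1,\dots,A_k$ be its Voronoi cells, with ties going to the lowest index. The cluster $S_j$ consists of the training inputs in $A_j$. It has size $n_j$ and mean $\bar x_j$. Let $d_1(x)\le d_2(x)$ be the two smallest distances from $x$ to the centers. The K-means cost is $\Phi(\mathcal C)=\sum_i d_1(x_i)^2$.

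**Definition 1.** *An exchange deletes one center and inserts a point $c_j+te_a$, where $c_j$ is any current center, $t\in\mathbb R$, and $e_a$ is a coordinate vector. We call $\mathcal C$ stable if no exchange lowers $\Phi$ by more than*
$$\zeta=\Phi(\mathcal C)/(200d^2n)^4 .$$
*We call $\mathcal C$ Hartigan-stable if $c_j=\bar x_j$ for all $j$, and moving a single example to another cluster never lowers the within-cluster sum of squares.*

Every global minimizer of $\Phi$ is stable. A stable set can also be found with a number of real operations polynomial in $n$, $k$ and $d$ (Appendix C). Hartigan-stable sets are the outputs of Hartigan's algorithm, after clusters with equal means are merged.

For labels in $\{\pm1\}$, let $err$ and $\widehat{err}$ denote the true and training errors, and let $err^*$ be the Bayes error. We consider three rules.

- The *majority rule* predicts the majority label in each cell.
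- The *degree-$q$ rule* minimizes the training error in each cell over signs of polynomials of degree at most $q$.
- *CSVM* [1] predicts $\operatorname{sign}(w_j^\top\tilde x)$ on $A_j$, where $\tilde x=(x,1)$. For fixed $\lambda\ge0$ and $C>0$, its weights minimize
$$\frac\lambda2|w|^2+\frac12\sum_j|w_j-w|^2+C\sum_j\sum_{x_i\in S_j}(1-y_iw_j^\top\tilde x_i)_+ .\tag{1}$$

To treat these together, fix a class $\mathcal H$ of subsets of $\mathbb R^d\times\mathbb R$ with VC dimension at most $V\ge1$. A *clustered set* for $\mathcal C$ is a set
$$E=\bigcup_{j=1}^k\{(x,y)\in H_j: x\in A_j\},\qquad H_j\in\mathcal H .$$
The error set of a cellwise linear classifier is a clustered set with $V=d+1$.

### 3.2 Relation to Vapnik–Chervonenkis Theory

K-means ignores the labels, but this does not make the partition harmless. Conditioning on the inputs controls the label noise. It does not show that a new input falls into the cells as the training inputs do.

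Uniform convergence over all Voronoi partitions is not enough either. A polyhedron with $k$ facets is the Voronoi cell of an interior point among its $k$ reflections. For $d\ge4$ such polyhedra have VC dimension of order $kd\ln k$ [7]. Hence no distribution-free bound over all centers is informative when $n$ is a small multiple of $kd\ln k$. Moreover, two centers already realize every halfspace, so the numerical constant in [1, Theorem 4] must be read as depending on $d$.

### 3.3 Generalization Error Bound

**Definition 2.** *The silhouette of $x$ is $\gamma(x)=1-d_1(x)/d_2(x)$. The silhouette index of $\mathcal C$ is*
$$\Lambda(\mathcal C)=\Big(\frac1n\sum_{i=1}^n\ln^2\frac{e}{\gamma(x_i)}\Big)^{1/2}\in[1,\infty].$$

The first theorem is a data-dependent bound. It applies to centers from any source, including Lloyd's algorithm.

**Theorem 3.** *For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $k$, all sets $\mathcal C$ of $k$ centers and all their clustered sets $E$ satisfy*
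$$|P(E)-P_n(E)|\le\kappa\sqrt{\frac{k(V+d\Lambda(\mathcal C))+\ln(1/\delta)}{n}} .$$

The second theorem is deterministic.

**Theorem 4.** *For every data set and every stable $\mathcal C$,*
$$P_n(\gamma\le\tau)\le200d^2\sqrt\tau\quad\text{for all }\tau\ge0 .$$
*Consequently $\Lambda(\mathcal C)\le15+4\ln d$.*

Combining them gives the main result.

**Theorem 5.** *There is an absolute constant $\kappa_0$ with the following property. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $k$, all stable sets of $k$ centers and all their clustered sets satisfy*
$$|P(E)-P_n(E)|\le\kappa_0\sqrt{\frac{k(V+d\ln 2d)+\ln(1/\delta)}{n}} .\tag{2}$$
*Conversely, for $n\ge k(d+1)$ there is a distribution under which optimal K-means centers and cellwise linear classifiers $f$ satisfy*
$$\mathbb E\sup_f\big(err(f)-\widehat{err}(f)\big)\ge\tfrac14\sqrt{k(d+1)/n}.$$

**Theorem 6.** *For Hartigan-stable centers, the first statement of Theorem 5 holds with the right side of (2) replaced by*
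$$\kappa\sqrt{\frac{k(V+d)\ln(en/k)+\ln(1/\delta)}{n}} .$$

None of these upper bounds assumes boundedness, moments, a density, or separated clusters. In fixed dimension, the bounds of Theorems 5 and 6 vanish as soon as $k/n\to0$.

## 4 Study on the Number of Clusters $k$

In this section the centers are computed from the inputs alone, $2\le k\le n$, and $\eta(x)=\mathbb E[Y\mid X=x]$. A rule is *strongly consistent* if $err\to err^*$ almost surely.

### 4.1 Consistency

**Theorem 7.** *Assume $\mathbb E|X|^2<\infty$, $k_n\to\infty$ and $k_n/n\to0$. Let the centers be stable, or be the output of Hartigan's algorithm started from the Voronoi partition of $x_1,\dots,x_{k_n}$.*

*(a) The majority rule, the degree-$q$ rule and CSVM are strongly consistent.*

*(b) For responses in $[-1,1]$, the cell average $\hat\eta$ satisfies $\int(\hat\eta-\eta)^2dP\to0$ almost surely.*

*Conversely, suppose that $(k_n)$ violates either condition. Then the majority rule on stable centers is inconsistent for some distribution with inputs in $[0,1]^d$.*

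### 4.2 Rates

Call $\eta$ *$\beta$-smooth* with constant $H$ if, for every $c\in\mathbb R^d$, there is a polynomial $p_c$ of degree less than $\beta$ with $|\eta(x)-p_c(x)|\le H|x-c|^\beta$ for all $x$. Hölder functions of order $\beta$ have this property.

**Theorem 8.** *Let $X\in[0,1]^d$ and let the centers be stable. Let $\eta$ be $\beta$-smooth, where $0<\beta<d+2$ and $\beta\le q+1$. Then the degree-$q$ rule satisfies*
$$\mathbb E\,err-err^*\le K\big(k^{-\beta/d}+\sqrt{k/n}\big),\tag{3}$$
*where $K$ depends only on $d,\beta,q,H$. For $\beta\le1$ the same bound holds for CSVM, with $K$ depending also on $C$. For every $\beta>d+2$ and every $q$, inequality (3) fails for every choice of $K$.*

With $k\asymp n^{d/(2\beta+d)}$, the bound (3) becomes $n^{-\beta/(2\beta+d)}$. This is the minimax rate for Hölder classes [17]. In particular, error-minimizing linear classifiers on K-means cells attain it for all $\beta\le2$ in every dimension.

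### 4.3 Choosing $k$ from the Data

Since (2) holds for all $k$ at once, it can be used for model selection. Let $f_k$ be the degree-$q$ rule on a stable set of $k$ centers, and let $V=\binom{d+q}{q}$. Choose $\hat k\in\{2,\dots,n\}$ to minimize
$$\widehat{err}(f_k)+\kappa_0\sqrt{k(V+d\ln2d)/n}.$$

**Theorem 9.** *The rule $f_{\hat k}$ is strongly consistent for every distribution on $\mathbb R^d\times\{\pm1\}$. If $X\in[0,1]^d$ and $\eta$ is $\beta$-smooth with $\beta<d+2$ and $\beta\le q+1$, then $\mathbb E\,err(f_{\hat k})-err^*=O(n^{-\beta/(2\beta+d)})$.*

## 5 Conclusions and Future Work

We showed that, in fixed dimension, learning a stable K-means partition from the training sample costs no more than using a fixed partition, up to a constant. This gives Stone's conditions for consistency under a second moment, and minimax rates on the cube for smoothness below $d+2$.

Three questions remain open. We do not know whether the factor $\ln 2d$ in (2) is necessary. For Lloyd's algorithm we have only the data-dependent bound of Theorem 3. Finally, our rates for $\beta>1$ concern error minimization and not the hinge loss.

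## Appendix A: Encoding a Partition

We use three standard facts.

- A ball of radius $R$ in $\mathbb R^d$ has an $\epsilon$-net of at most $(1+2R/\epsilon)^d$ points.
- There are at most $(e+eN/k)^k$ multisets of at most $k$ items chosen from $N$.
- On $m$ examples split into at most $g$ groups, choosing one member of $\mathcal H$ per group gives at most $(e+em/(gV))^{gV}$ subsets. This follows from Sauer's lemma and concavity.

The next lemma uses the farthest-first traversal [18], in the spirit of well-separated pair decompositions [19].

**Lemma 10.** *For any $m$ points there is a family $\mathcal B$ of at most $2m$ balls such that every nonempty subset $G$ of the points lies in a ball of $\mathcal B$ of radius at most $8\operatorname{diam}G$.*

*Proof.* Order the distinct points $a_1,a_2,\dots$ so that each is farthest from its predecessors. Let $r_i$ be the distance from $a_i$ to its predecessors, with $r_1=\infty$. The sequence $r_i$ is nonincreasing. Take all balls $B(a_i,0)$, and all balls $B(a_i,5r_i)$ with $i\ge2$.

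The case $\operatorname{diam}G=0$ is clear. Otherwise let $x,x'\in G$ realize $R=\operatorname{diam}G$. Every point is within $R/4$ of the prefix $\{a_i:r_i>R/4\}$. Prefix points chosen in this way for $x$ and $x'$ are distinct and at most $3R/2$ apart. The later one, $a_i$, therefore has $R/4<r_i\le3R/2$, and $G\subset B(a_i,5R/4)\subset B(a_i,5r_i)$. ∎

**Lemma 11.** *Fix a list of $m$ examples, an integer $k\ge2$ and $\tau\in(0,1/2]$. To each set $\mathcal C$ of $k$ centers we can assign a sublist $I$ with*
$$\{\gamma\ge2\tau\}\subset I\subset\{\gamma\ge\tau\},$$
*such that, as $\mathcal C$ and its clustered sets $E$ vary, the number $N$ of distinct pairs $(I,I\cap E)$ satisfies*
$$\ln N\le\kappa k\big[V\ln(2+m/(kV))+d\ln(1/\tau)\big].$$

*Proof.* Apply Lemma 10 to the inputs. For each $B(a,\rho)\in\mathcal B$ with $\rho>0$, take a $(\tau^2\rho/100)$-net of $B(a,7\rho/\tau)$. The union of these nets is a dictionary of at most $m(12/\tau)^{3d}$ points. Round each center $c$ to a nearest dictionary point $\tilde c$. (The dictionary is empty only if all inputs coincide, and then it is not used.) Let $\tilde d_1\le\tilde d_2$ be the two smallest distances to the multiset of rounded centers.

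Let $G_j$ consist of the listed inputs in $A_j$ with $\gamma\ge2\tau$. If $G_j$ is nonempty, choose a ball $B_j=B(a,\rho)\supset G_j$ from Lemma 10. Take $x,x'\in G_j$, and let $c_l$ be the second nearest center to $x$. Then
$$2\tau d_2(x')\le d_2(x')-d_1(x')\le|c_j-c_l|\le2d_2(x).$$
Thus $G_j\subset B(c_j,d_2(x)/\tau)$, and
$$\rho\le16\,d_2(x)/\tau\qquad\text{for every }x\in G_j.\tag{4}$$

*Small balls.* Call $B_j$ small if $\rho\le\tau d_2(x)/4$ for some $x\in G_j$. Since $d_1$ and $d_2$ are 1-Lipschitz and $d_1\le d_2$,
$$|\gamma(z)-\gamma(x)|\le2|z-x|/d_2(x)\le\tau\qquad\text{for }z\in B_j .$$
So $\gamma\ge\tau$ on $B_j$. As the ball is connected, it lies in one cell. We *accept* all listed inputs in it.

*Large balls.* Otherwise call $B_j$ large. Then $\rho>0$ and $d_2\le5\rho/\tau$ on $B_j$. Put $\epsilon=\tau^2\rho/100$ and $\ell=6\rho/\tau$, and fix $z\in B_j$. Every point of $B(z,\ell)$ is within $\epsilon$ of the dictionary. So a center in $B(z,\ell)$ moves by at most $\epsilon$ under rounding.

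For a center $c$ outside $B(z,\ell)$, let $c'$ be the point of the segment $[z,c]$ at distance $\ell$ from $z$. Then $|c-\tilde c|\le|c-c'|+\epsilon$, which gives $|z-\tilde c|\ge\ell-\epsilon$. It follows that $|\tilde d_1-d_1|\le\epsilon$ and $|\tilde d_2-d_2|\le\epsilon$ on $B_j$.

Accept a listed input $z\in B_j$ if
$$(1-\tau)\tilde d_2(z)-\tilde d_1(z)\ge3\epsilon .$$
An accepted $z$ has $(1-\tau)d_2-d_1\ge\epsilon$, so $\gamma(z)\ge\tau$. It also has $\tilde d_2-\tilde d_1>2\epsilon$, so its nearest rounded center is unique and is the rounding of its nearest center. Every $z\in G_j$ is accepted, because (4) gives
$$(1-\tau)d_2-d_1\ge\tau d_2\ge\tau^2\rho/16\ge5\epsilon .$$

*Counting.* Let $I$ be the list of accepted examples. Group those accepted by a large ball according to their nearest rounded center. Group the others according to the first small ball containing them, in a fixed order of $\mathcal B$. This gives at most $2k$ groups, each inside one cell.

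The list $I$ and its groups are determined by the multiset of rounded centers and the set of chosen balls, each marked small or large. Hence
$$N\le\Big(e+\frac{em(12/\tau)^{3d}}k\Big)^k\Big(e+\frac{4em}k\Big)^k\Big(e+\frac{em}{2kV}\Big)^{2kV}.$$
The inequality $\ln(2+u)\le V\ln(2+u/V)$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

Fix integers $k\ge2$ and $L\ge1$, and a number $\delta'\in(0,1)$. Put
$$W=k(V+dL),\qquad U=W+\ln(1/\delta').$$
We show that, outside an event of probability $4\delta'$, every $\mathcal C$ with $k$ centers and $\Lambda(\mathcal C)\le L$ has deviations at most $\kappa\sqrt{U/n}$. A union bound with $\delta'=\delta2^{-k-L-2}$ and the choice $L=\lceil\Lambda\rceil$ then prove the theorem. We may assume $U\le n/16$.

**Symmetrization.** Draw an independent ghost sample with empirical law $P_n'$. For any fixed $E$, we have $|P_n'(E)-P(E)|\le n^{-1/2}$ with probability at least $3/4$. So it suffices to bound $|P_n(E)-P_n'(E)|$ outside probability $2\delta'$.

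Pair each training example with a ghost example, and condition on the unordered pairs. The training half is now selected by independent random signs.

For $\epsilon\in(0,1]$ let $\tau_\epsilon=e^{-L/\sqrt\epsilon}$. By Markov's inequality, $\Lambda(\mathcal C)\le L$ implies
$$P_n(\gamma<\tau_\epsilon)\le\epsilon.\tag{5}$$
For $\tau\in\{\tau_\epsilon/2,\tau_\epsilon/4\}$, the bound of Lemma 11 on $m$ examples is at most
$$\kappa W\big[\ln(2+m/W)+\epsilon^{-1/2}\big].\tag{6}$$
We use the levels $\epsilon_s=4^{-s}$ for $1\le s\le s_0$, where $s_0$ is the largest integer with $\epsilon_{s_0}\ge\sqrt{U/n}$.

**Step 1: small silhouettes are also rare in the pooled sample.** Fix a level $\epsilon$. Apply Lemma 11 to the $2n$ pooled examples with $\tau=\tau_\epsilon/2$. Since $\epsilon n\ge\sqrt{nU}$, each of the quantities (6), $\ln s_0$ and $\ln(1/\delta')$ is at most $\kappa\epsilon n$.

Let $A\ge4$, and consider a list $I$ whose complement has at least $A\epsilon n$ members. By Hoeffding's inequality, the probability that at most $\epsilon n$ of these members are training examples is at most $e^{-A\epsilon n/8}$. Choose $A$ to be a large absolute constant. Then, outside probability $\delta'$, this happens for no such $I$ at any level.

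Now $\{\gamma<\tau_\epsilon/2\}\subset I^c\subset\{\gamma<\tau_\epsilon\}$. By (5), every $\mathcal C$ with $\Lambda(\mathcal C)\le L$ therefore satisfies
$$\#\{\text{pooled examples with }\gamma<\tau_\epsilon/2\}\le A\epsilon n\quad\text{at every level }\epsilon.\tag{7}$$
Let $\mathcal E$ be the family of traces on the pooled sample of the clustered sets of all $\mathcal C$ that satisfy (7). This family does not depend on the signs.

**Step 2: packing.** We adapt Dudley's subsampling argument [20]. Suppose $N\ge2$ members of $\mathcal E$ have pairwise Hamming distances greater than $3A\epsilon n$. Fix for each a center set that realizes it and satisfies (7). Any two members then disagree on at least a fraction $\epsilon$ of the pooled examples at which both silhouettes are at least $\tau_\epsilon/2$.

Draw $m=\lceil2\epsilon^{-1}\ln N\rceil$ pooled examples at random. Since $\binom N2e^{-\epsilon m}<1$, some draw contains such a disagreement for every pair. Apply Lemma 11 to this draw with $\tau=\tau_\epsilon/4$. The $N$ members receive distinct pairs $(I,I\cap E)$.

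With $u=(\ln N)/W$, the bound (6) gives $u\le\kappa[\ln(3+2u/\epsilon)+\epsilon^{-1/2}]$. Hence
$$\ln N\le\kappa W\epsilon^{-1/2}.$$

**Step 3: chaining.** By Step 2, $\mathcal E$ has a net $\mathcal N_s$ of Hamming radius $3A\epsilon_sn$ with $\ln\#\mathcal N_s\le\kappa W2^s$. Put $\mathcal N_0=\{\emptyset\}$ and $Z_E=P_n(E)-P_n'(E)$.

Approximate $E\in\mathcal E$ by $E_s\in\mathcal N_s$ at each level. The sets $E_s$ and $E_{s-1}$ differ in at most $15A4^{-s}n$ examples. So $Z_{E_s}-Z_{E_{s-1}}$ is a Rademacher sum of variance at most $\kappa4^{-s}/n$. At level $s$ there are at most $\exp(\kappa W2^s)$ such increments. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\sup_{E\in\mathcal E}|Z_E|\le\sum_{s=1}^{s_0}\kappa2^{-s}\sqrt{\frac{W2^s}n}+3A\epsilon_{s_0}\le\kappa\sqrt{\frac Un}.$$
Changing one sign changes the supremum by at most $2/n$. By McDiarmid's inequality, the supremum exceeds its mean by at most $\sqrt{2\ln(1/\delta')/n}$, outside probability $\delta'$. ∎

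## Appendix C: Proofs of Theorems 4 and 5

Let $\mathcal C$ be stable. Define the best insertion gain
$$\theta=\sup_{z=c_j+te_a}\ \sum_i\big(d_1(x_i)^2-|x_i-z|^2\big)_+ .$$
If $\Phi=0$, then $\theta=0$ and every input has $d_1=0$ and $\gamma=1$. Theorem 4 and parts (b)–(d) below are then trivial. So assume $\Phi>0$.

**Lemma 12.**

*(a) We have $\max_i d_1(x_i)^2\le d\theta$, and no cluster is empty. For $j\ne l$, we have $n_j|c_j-c_l|^2\ge\theta/2$. If also $n_j\le n_l$, then $n_j|\bar x_j-\bar x_l|^2\ge\theta/2$.*

*(b) Suppose that $N_R\le k-2$ inputs lie outside $B(0,R)$. Then $\theta\le8\sum_{|x_i|\le R}|x_i|^2/(k-N_R)$.*

*(c) At most $8d(1+32dR/r)^d\,\theta/r^2$ inputs in $B(0,R)$ have $d_1\ge r$.*

*(d) If the inputs lie in $[0,1]^d$, then $\theta\le\kappa_dnk^{-1-2/d}$, every input has $d_1\le\sqrt d+1$, and*
$$P_n(d_1\ge r)\le\kappa_d\,(k^{1/d}r)^{-(d+2)}\quad\text{for all }r>0 .$$

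*Proof.* (a) Take an input $x$ with nearest center $c$. Choose the coordinate in which they differ most, and let $z$ be $c$ with that coordinate replaced by the one of $x$. Then
$$|x-z|^2\le(1-1/d)\,d_1(x)^2.\tag{8}$$
So $\theta\ge d_1(x)^2/d$. In particular $\theta\ge\Phi/(nd)$, and
$$\zeta\le\theta/(200d^2n)^3.\tag{9}$$

The cost change of an exchange is at most the loss from the deletion minus the gain from the insertion. Stability therefore forces the loss from deleting any center to be at least $\theta-\zeta>0$. Hence no cluster is empty. Reassigning $S_j$ to $c_l$ shows that the loss from deleting $c_j$ is at most $n_j|\bar x_j-c_l|^2$. Thus
$$\sqrt{n_j}\,|\bar x_j-c_l|\ge0.99\sqrt\theta .$$
Moving one coordinate of $c_j$ to that of $\bar x_j$ is also an exchange. Summing over coordinates gives $n_j|\bar x_j-c_j|^2\le d\zeta\le\theta/100$. Both separation claims now follow from the triangle inequality.

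(b) Let $Q_j=\sum_{x\in S_j}|x|^2$. For $n_j\le n_l$, part (a) gives $\theta\le2n_j|\bar x_j-\bar x_l|^2\le4(Q_j+Q_l)$. At least $k-N_R$ clusters lie inside the ball. Apply the inequality to the two of them with smallest $Q_j$.

(c) Let $x$ be an input with $s=d_1(x)\ge r$, and take $z$ as in (8), so that $|x-z|\le s-s/(2d)$. For $|x'-x|\le r/(8d)$ we have $d_1(x')\ge s-s/(8d)$ and $|x'-z|\le s-3s/(8d)$. Hence
$$d_1(x')^2-|x'-z|^2\ge r^2/(8d).$$
So $B(x,r/(8d))$ contains at most $8d\theta/r^2$ inputs. Now cover $B(0,R)$ by balls of radius $r/(16d)$.

(d) Part (a) gives $\theta\le2nd$, which settles the first claim for $k<4$. For $k\ge4$, at least $k/2$ clusters have $n_j\le2n/k$. Two of their means are within $\kappa_dk^{-1/d}$ of each other, so (a) gives the first claim. Next, $|c_j-\bar x_j|^2\le d\zeta\le1$ by (9), so $d_1\le\sqrt d+1$. The tail bound follows from (c). ∎

**Proof of Theorem 4.** Let $\tau_0=(200d^2n)^{-2}$, and first take $\tau_0\le\tau\le1/(16d)$. By (9), $\zeta\le\tau^{3/2}\theta$.

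For each input fix a *runner-up*: a center other than its own at distance $d_2$. Fix $l$ and put $\rho=\sqrt{\theta/n_l}$. An input $x\in S_j$ with runner-up $c_l$ has $d_2(x)\ge|c_j-c_l|/2\ge\rho/4$, by Lemma 12(a).

For $r=2^s\rho/4$ with $s=0,1,\dots$, let $T$ consist of the inputs with runner-up $c_l$, silhouette at most $\tau$, and $r\le d_2<2r$. On $T$ we have $d_2^2-d_1^2\le8\tau r^2$. There is a signed coordinate vector $u$ such that at least $\#T/(2d)$ members of $T$ satisfy $\langle x-c_l,u\rangle\ge r/\sqrt d$. For these members and $0<t\le r/\sqrt d$,
$$d_1(x)^2-|x-c_l-tu|^2\ge tr/\sqrt d-8\tau r^2.\tag{10}$$

We use (10) twice. With $t=r/\sqrt d$, its right side is at least $r^2/(2d)$. The definition of $\theta$ gives
$$\#T\le4d^2n_l\rho^2/r^2.\tag{11}$$

With $t=16\tau r\sqrt d$, its right side equals $8\tau r^2$. Consider the two exchanges that move $c_l$ to $c_l+tu$ and to $c_l-tu$. In both, keep $S_l$ with the moved center. In the first, also give it the selected members of $T$. The linear terms from $S_l$ cancel, so the two cost changes sum to at most $2n_lt^2-4\tau r^2\#T/d$. By stability this sum is at least $-2\zeta$. Therefore
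$$\#T\le128d^2\tau n_l+\frac{d\zeta}{2\tau r^2}.\tag{12}$$

Combine (11) and (12) using $\min(a,b+b')\le\sqrt{ab}+b'$:
$$\#T\le23d^2\sqrt\tau\,n_l\frac\rho r+\frac d2\sqrt\tau\,n_l\frac{\rho^2}{r^2}.$$
Summing over $s$ and $l$ gives $P_n(\gamma\le\tau)\le195d^2\sqrt\tau$.

At $\tau=\tau_0$ this bound is less than $1/n$. So no input has $\gamma\le\tau_0$, which handles all smaller $\tau$. For $\tau>1/(16d)$ the claim is trivial.

Finally, under $P_n$ the variable $\ln(1/\gamma)$ is stochastically dominated by $2\ln(200d^2)+2\xi$, where $\xi$ is standard exponential. Hence $\Lambda\le1+2\ln(200d^2)+2\sqrt2\le15+4\ln d$. ∎

**Proof of Theorem 5.** The upper bound follows from Theorems 3 and 4.

For the lower bound, let $X$ be uniform on the vertices of $k$ translates of a $d$-simplex of diameter one, at mutual distances greater than $2\sqrt n$. Let $Y$ be an independent random sign. The optimal cost is at most $n$, so no optimal cluster meets two simplices. The distinct inputs in each cluster are thus affinely independent, and a cellwise linear classifier can label them arbitrarily.

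Every classifier has true error $1/2$. The supremum therefore equals $\frac1{2n}\sum_v|Z_v|$, where $Z_v$ is the sum of the labels at vertex $v$. With $a=n/(k(d+1))\ge1$, we have $\mathbb EZ_v^2=a$ and $\mathbb EZ_v^4\le4a^2$. Hölder's inequality gives $\mathbb E|Z_v|\ge\sqrt a/2$. ∎

**Finding a stable set.** If there are at most $k$ distinct inputs, make them all centers and add arbitrary further centers. Otherwise start from the first $k$ points of the farthest-first traversal. In the notation of Lemma 10, their cost is at most $nr_{k+1}^2$. Any $k$ centers cost at least $r_{k+1}^2/2$, because $a_1,\dots,a_{k+1}$ are $r_{k+1}$-separated.

Perform exchanges that lower the cost by more than $\zeta$ for as long as one exists. At most $(200d^2n)^4\ln(2n)$ exchanges occur. Finding the best exchange requires $k^2d$ minimizations of piecewise quadratic functions of $t$, each with at most $2n$ breakpoints.

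## Appendix D: Proof of Theorem 6

Let $x\in S_j$ and $l\ne j$. If $n_j\ge2$, Hartigan stability says that
$$\frac{n_j}{n_j-1}|x-c_j|^2\le\frac{n_l}{n_l+1}|x-c_l|^2 .$$
If $n_j=1$, then $x=c_j$. In both cases, with $\nu=\min(n_j,n_l)$,
$$|x-c_l|-|x-c_j|\ge\frac{|x-c_l|}{4\nu}\ge\frac{|c_j-c_l|}{8\nu}.\tag{13}$$
The first inequality also gives $|c_j-c_l|\ge|x-c_j|/(4n_j)$ for every $x\in S_j$.

Symmetrize as in Appendix B, and apply Lemma 10 to the pooled inputs. Choose a ball of $\mathcal B$ that contains $S_j$ and has radius $\rho_j\le8\operatorname{diam}S_j$. It contains the mean $c_j$, and $|c_j-c_l|\ge\rho_j/(64n_j)$ for all $l\ne j$. So the gap in (13) is positive and at least
$$\max(\rho_j/n_j^2,\ \rho_l/n_l^2)/512 .$$

Round $c_j$ to a point $\tilde c_j$ in a fixed $\epsilon_j$-net of its ball, where $\epsilon_j=\rho_j/(2100n_j^2)$. Accept a pooled input $z$ into group $j$ if
$$|z-\tilde c_j|+\epsilon_j<|z-\tilde c_l|-\epsilon_l\qquad\text{for all }l\ne j .$$
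Group $j$ lies in $A_j$. Every training input is accepted, since its gap exceeds $2\epsilon_j+2\epsilon_l$.

The accepted list $I$ and its groups are determined by the multiset of balls, the sizes $n_j$, and the rounded centers. The number of possibilities is at most
$$\Big(e+\frac{4en}k\Big)^k\binom{n-1}{k-1}\max\prod_j(4201n_j^2)^d\le\exp\big(\kappa kd\ln(en/k)\big),$$
where we used $\prod_jn_j\le(n/k)^k$. Hence there are at most $e^W$ pairs $(I,I\cap E)$, with $W=\kappa k(V+d)\ln(en/k)$. They belong to a family that depends only on the pooled sample.

Put $U=W+\ln(1/\delta')$, and assume $U\le n$. A fixed $I$ contains the whole training half with probability at most $2^{-\#I^c}$. So, outside probability $\delta'$, every $I$ that contains it has $\#I^c\le2U$. Hoeffding's inequality and a union bound give $|Z_{I\cap E}|\le\kappa\sqrt{U/n}$ for all pairs, outside probability $\delta'$. Therefore
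$$|Z_E|\le2U/n+\kappa\sqrt{U/n}.$$
A union bound over $k$, with $\delta'=\delta2^{-k-2}$, completes the proof. ∎

## Appendix E: Proofs of Theorems 7–9

Let $\Delta_n$ be the supremum of $|P(E)-P_n(E)|$ over the clustered sets of the chosen centers, for the class $\mathcal H$ in use. Let $\widehat{err}_{\rm maj}$ be the training error of the majority rule. Both the majority rule and the degree-$q$ rule satisfy
$$err\le\widehat{err}_{\rm maj}+\Delta_n.\tag{14}$$

For CSVM, compare (1) with the choice $w=0$ and $w_j=(0,\pm1)$ given by the majority labels. This shows that the average hinge loss of CSVM is at most $2\widehat{err}_{\rm maj}+k/(2Cn)$.

Let $f$ be its real-valued output, and let $g$ be $f$ clipped to $[-1,1]$. Then
$$1-yg(x)=\int_{-1}^1\mathbf 1\{yf(x)<t\}\,dt,$$
and each set in the integral is a clustered set with $V\le d+2$. Also, as in [21],
$$err-err^*\le\mathbb E\big(|\eta(X)|-\eta(X)g(X)\big)=\mathbb E(1-Yg(X))-2err^* .$$
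Hence CSVM satisfies
$$err-err^*\le2(\widehat{err}_{\rm maj}-err^*)+\frac k{2Cn}+2\Delta_n.\tag{15}$$

**Lemma 13.** *Suppose that, almost surely, $P_n(d_1\ge r)\to0$ for every $r>0$. Then $\limsup\widehat{err}_{\rm maj}\le err^*$ almost surely. For stable centers, the hypothesis holds whenever $\theta/n\to0$ almost surely.*

*Proof.* Let $g:\mathbb R^d\to[-1,1]$ be Lipschitz, and let $c(x)$ be the center of the cell containing $x$. Then
$$1-2\widehat{err}_{\rm maj}=\frac1n\sum_j\Big|\sum_{x_i\in S_j}y_i\Big|\ge\frac1n\sum_iy_ig(c(x_i))\longrightarrow\mathbb E\,Yg(X).$$
By the density of Lipschitz functions, the limit can be made arbitrarily close to $\mathbb E|\eta(X)|=1-2err^*$. The last claim follows from Lemma 12(c), by letting $n\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 7.** Theorems 5 and 6 with $\delta=n^{-2}$, and the Borel–Cantelli lemma, give $\Delta_n\to0$ almost surely.

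For stable centers, Lemma 12(b) with large $R$ gives $\theta/n\le\frac8{k_n}\cdot\frac1n\sum_i|x_i|^2\to0$.

Hartigan's algorithm never increases the cost. So, for each fixed $k_0$,
$$\limsup\Phi/n\le\int\min_{j\le k_0}|x-x_j|^2\,dP .$$
The inputs are almost surely dense in the support. The right side therefore tends to zero as $k_0\to\infty$, by dominated convergence.

In both cases the hypothesis of Lemma 13 holds. Part (a) follows from (14) and (15).

For (b), write $(y-a)^2=\int_0^4\mathbf 1\{(y-a)^2>t\}\,dt$ for $y,a\in[-1,1]$. These sets form a class of VC dimension at most two. For any Lipschitz $g$ with values in $[-1,1]$,
$$\int(y-\hat\eta(x))^2dP\le\frac1n\sum_i\big(y_i-g(c(x_i))\big)^2+4\Delta_n\longrightarrow\mathbb E(Y-g(X))^2 .$$
Letting $g$ approach $\eta$ in $L^2$ proves (b).

For the converse, suppose first that $k_n\le k_0$ infinitely often. Put equal masses on $k_0+1$ collinear points with alternating labels. Cells are convex, so two adjacent points share a cell. Then $err\ge1/(k_0+1)$, while $err^*=0$.

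Suppose next that $k_n\ge\epsilon n$ infinitely often, and consider those $n$. Let $X$ be uniform on the cube, and let $Y$ be independent of $X$ with $\Pr(Y=1)=3/4$. By Lemma 12(a) and (d), every input is within $O(n^{-1/d})$ of a center. With probability at least $3/4$, a new point $X$ is within $O(n^{-1/d})$ of an input. So there is $b=b(d,\epsilon)$ with $\Pr(d_1(X)\le bn^{-1/d})\ge3/4$.

At most $n/M$ clusters have more than $M$ members. The balls of radius $bn^{-1/d}$ around their centers have total volume at most $\kappa_db^d/M$, which is at most $1/4$ for a large constant $M$. Thus, with probability at least $1/2$, the cell of $X$ contains between one and $M$ examples. All their labels are $-1$ with conditional probability at least $4^{-M}$. Hence $\mathbb E\,err-err^*\ge4^{-M-1}$. ∎

**Proof of Theorem 8.** Let $\bar f$ predict $\operatorname{sign}p_{c_j}$ on $A_j$. It depends only on the inputs, and it differs from the Bayes classifier only where $|\eta|\le Hd_1^\beta$. Conditioning on the inputs shows that the degree-$q$ rule has
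$$\mathbb E\,\widehat{err}-err^*\le H\,\mathbb E\int d_1^\beta\,dP_n .$$
For $\beta<d+2$, Lemma 12(d) gives
$$\int d_1^\beta\,dP_n\le k^{-\beta/d}+\kappa_dk^{-1-2/d}\int_{k^{-1/d}}^\infty\beta r^{\beta-d-3}\,dr=O(k^{-\beta/d}).\tag{16}$$
Integrating (2) over $\delta$ gives $\mathbb E\Delta_n=O(\sqrt{k/n})$, and (3) follows. For $\beta\le1$, the same argument with $q=0$ and (15) covers CSVM.

Now let $\beta>d+2$. Fix a large $k$, and put $p=bk^{-1-2/d}$ for a small $b=b(d)>0$. Place mass $1/2$ at the origin, and mass $1/2-p$ uniformly on $Q=[1/2,1]^d$. Divide mass $p$ equally among $q+2$ fixed *light* points on the segment $(0,e_1/10]$. Choose a $\beta$-smooth $\eta$ with alternating values $\pm h$ at the light points, where $h>0$ does not depend on $k$.

Let $n\to\infty$. The uniform law of large numbers for unions of $k$ balls gives the following two statements, almost surely for large $n$.

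- Lemma 12(d) forces $d_1(0)<0.01$, and $d_1<0.1$ throughout $Q$. Otherwise a fraction of the inputs bounded below independently of $k$ would have $d_1\ge0.01$.
- At least a fifth of the inputs have $d_1\ge k^{-1/d}/\kappa_d$, since $k$ balls of that radius cover at most half of $Q$. By Lemma 12(c), $\theta\ge nk^{-1-2/d}/\kappa_d$.

Suppose that a light point lies in a cell $A_j$ not containing the origin. Then $|c_j|\le0.21$, so $A_j$ misses $Q$, and $n_j\le2pn$. The center $c_j$ is within $0.22$ of the center whose cell contains the origin. Lemma 12(a) then gives $\theta\le pn$, a contradiction when $b$ is small.

So all light points lie in one cell. The sign of a polynomial of degree at most $q$ cannot alternate on $q+2$ collinear points. Hence the excess error is at least $hp/(q+2)$, which has order $k^{-(d+2)/d}$. For large $k$ this contradicts (3) as $n\to\infty$. ∎

**Proof of Theorem 9.** On the event of Theorem 5,
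$$err(f_{\hat k})\le\min_k\Big[\widehat{err}(f_k)+\kappa_0\sqrt{\frac{k(V+d\ln2d)}n}\Big]+\kappa_0\sqrt{\frac{\ln(1/\delta)}n}.\tag{17}$$
For the rate, take $k\asymp n^{d/(2\beta+d)}$, integrate over $\delta$, and use (16).

For consistency, take $\delta=n^{-2}$ and $k=\lceil\epsilon n\rceil$ with a fixed $\epsilon\in(0,1)$. Choose $R$ with $\Pr(|X|>R)<\epsilon/2$. Almost surely, $k-N_R\ge\epsilon n/2$ for large $n$, so Lemma 12(b) gives $\theta\le16R^2/\epsilon$. Lemma 13 and (17) yield
$$\limsup err(f_{\hat k})\le err^*+\kappa_0\sqrt{\epsilon(V+d\ln2d)}.$$
Letting $\epsilon\to0$ along a sequence completes the proof. ∎
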